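\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}
\title{Exact worst-case accuracy of the limits of two lower bounds\\
for the minimum eigenvalue of diagonally dominant $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Sang constructed two increasing sequences of lower bounds, of
Ger\v{s}gorin and of Brauer type, for the minimum eigenvalue of an $M$-matrix.
We determine the worst factor by which their limits can miss the eigenvalue.
For strictly diagonally dominant $M$-matrices of order $n$, the two factors are
$n$ and $1+\sqrt{(n-1)(n-2)}$. If the matrix is also symmetric, the first factor
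drops to $\sum_{k=1}^n(\sqrt{k}-\sqrt{k-1})^2\le 1+\frac14\log n$, and the second
is the same sum without the term $k=2$. For $n\ge3$ we find all symmetric, weakly
diagonally dominant $M$-matrices that attain these two values. We also bound the
error after finitely many steps. As a by-product, the same sum is the best constant
$K$ in $\|H^{-1}\|_\infty\le K\|H^{-1}\|_2$ for diagonally dominant Hermitian
positive definite matrices of order $n$.

\medskip\noindent
\textbf{MSC:} 15A42; 15A60; 15B48\\
\textbf{Keywords:} $M$-matrix; minimum eigenvalue; diagonal dominance; ovals of
Cassini; best constant
\end{abstract}

\section{Introduction}

Let $n\ge2$ and $N=\{1,\ldots,n\}$. We write $e$ for an all-ones vector, $e_i$ for a
coordinate vector and $\rho$ for the spectral radius. Inequalities between vectors
or matrices are entrywise. The set $M_n$ of nonsingular $M$-matrices consists of
the real $n\times n$ matrices $A=[a_{ij}]$ with $a_{ij}\le0$ for $i\ne j$ and
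$A^{-1}=[\alpha_{ij}]\ge0$. The minimum eigenvalue of $A\in M_n$ is
$\tau(A)=1/\rho(A^{-1})$. Standard facts about these matrices can be found in
\cite{BP}.

For $A\in M_n$ put $d_i=\sum_{j\ne i}|a_{ij}|/a_{ii}$ and $d=\max_i d_i$. We use
two classes:
\[
\DD_n=\{A\in M_n: d<1\},\qquad \SM_n=\{A\in M_n: A=A^T,\ d\le1\}.
\]
Thus $\DD_n$ is the strictly diagonally dominant class, and $\SM_n$ is the symmetric,
weakly diagonally dominant class. Let $C=(C_i)$, where
$C_i=\sum_{k\ne i}\alpha_{ki}$. For a vector $X\ge0$ and $i\ne j$, let
\[
\beta_{ij}(X)=\rho\begin{bmatrix}\alpha_{ii}&X_i\\X_j&\alpha_{jj}\end{bmatrix}
=\frac12\Big\{\alpha_{ii}+\alpha_{jj}
+\big[(\alpha_{ii}-\alpha_{jj})^2+4X_iX_j\big]^{1/2}\Big\}.
\]
The theorems of Ger\v{s}gorin and Brauer, applied to the columns of $A^{-1}$, give
\begin{equation}\label{limits}
\tau(A)\ \ge\ \Gamma(A):=\frac1{\max_{i\ne j}\beta_{ij}(C)}\ \ge\
\Omega(A):=\frac1{\max_i(\alpha_{ii}+C_i)}=\frac1{\|A^{-1}\|_1}.
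\end{equation}

Shivakumar \emph{et al.}\ \cite{Shi} used the row version of $\Omega(A)$ for weakly
chained diagonally dominant matrices. Later bounds avoid the off-diagonal entries of
$A^{-1}$. With $J_A$ the Jacobi matrix of $A\in M_n$, Tian and Huang \cite{TH} proved
\[
\tau(A)\ge\frac1{[1+(n-1)\rho(J_A)]\max_i\alpha_{ii}},
\]
and bounds of Brauer type followed in \cite{LLZ,WS,ZS16}.

In 2017, Zhao and Sang \cite{ZS} gave the two sequences studied here. They reduce
to the case $A\in\DD_n$, where their construction can be written as follows. Fix
$i$, and index vectors by $N\setminus\{i\}$. Let $b_j=|a_{ji}|/a_{jj}$, and let $B$
have zero diagonal and off-diagonal entries $|a_{jk}|/a_{jj}$. Put
\[
\Phi(y)=b+By,\qquad h(y)=\max_j\frac{b_j}{(y-By)_j},
\]
where a quotient with $b_j=0$ is read as $0$. Define
$p^{(t)}=(p^{(t)}_{ji})_{j\ne i}$ by
\[
p^{(0)}=\Phi\big(h(e)e\big),\qquad
p^{(t)}=\Phi\Big(\Phi\big(h(p^{(t-1)})p^{(t-1)}\big)\Big),\quad t=1,2,\ldots,
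\]
and let $C^{(t)}_i=\alpha_{ii}\sum_{k\ne i}p^{(t)}_{ki}$. By
\cite[Theorems 2--4 and Remark 1]{ZS},
\begin{equation}\label{seq}
\tau(A)\ \ge\ \Gamma_t:=\frac1{\max_{i\ne j}\beta_{ij}(C^{(t)})}\ \ge\
\Omega_t:=\frac1{\max_i(\alpha_{ii}+C^{(t)}_i)},
\end{equation}
and both sequences are nondecreasing. The bounds come close to $\tau(A)$ in the
examples of \cite{ZS}, and an error analysis is left open there.

A routine argument (Lemma \ref{conv}) shows that the limits are $\Gamma(A)$ and
$\Omega(A)$, so part of the error survives any number of steps. We ask: \emph{how
large can this remaining error be, and how much of it is removed by using the
two-index bound $\Gamma_t$ in place of $\Omega_t$?} For $1\le m\le n$ put
\[
w_k=\sqrt k-\sqrt{k-1},\qquad K_{n,m}=1+\sum_{k=m+1}^n w_k^2 .
\]
This number is within $0.007$ of $1+\frac14\log(n/m)$. The answer, for every $n\ge2$,
is
\begin{equation}\label{table}
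\begin{array}{l|cc}
\text{class}&\sup\tau(A)/\Omega(A)&\sup\tau(A)/\Gamma(A)\\\hline
\DD_n\rule{0pt}{13pt}&n&1+\sqrt{(n-1)(n-2)}\\[2pt]
\DD_n\cap\SM_n&K_{n,1}&K_{n,2}
\end{array}
\end{equation}
At step $t$ the same upper bounds hold after adding $(n-1)d^{2t+2}$
(Theorem \ref{main}). So symmetry turns a linear loss into a logarithmic one, and in
the symmetric class the second index saves exactly $w_2^2=3-2\sqrt2$ in the worst
case, whatever the order.

The logarithmic order itself is not new. For $A\in\SM_n$, integrating the standard
estimate $\|\exp(-\theta A)\|_1\le\min\{1,\sqrt n\exp(-\theta\tau(A))\}$ over
$\theta>0$ gives
\begin{equation}\label{folk}
\tau(A)\|A^{-1}\|_1\le1+\tfrac12\log n .
\end{equation}
Kelner and Maymounkov \cite{KM} showed that the $\ell_1$ norm of the Laplacian
pseudoinverse of a bounded-degree expander has order $\log n$; see also \cite{LN}.
The vector $A^{-1}e$ is known as the torsion or landscape function \cite{Mug}, and
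Vogt \cite{Vogt} bounds the analogous product for Euclidean domains.
Theorem \ref{cols} halves the leading coefficient in \eqref{folk}, gives the exact
constant for each $n$, and identifies the extremal matrices. We know of no earlier
determination of this constant or of the constants for $\Gamma$. The entry $n$ in
\eqref{table} is elementary and is included for comparison.

Our proofs use a known device: cutting a network along the level sets of a potential
and comparing it with a path. Forms of it appear in \cite{KM,LMS} and in
Miller, Walkington and Wang \cite[Section 5]{MWW}. What we add is the bilinear
inequality of Lemma \ref{bilinear}, its extremal matrices, and a reduction of the
nonlinear Brauer bound to it that loses nothing in the constant.

\section{Some lemmas}

Throughout, $\varepsilon_t=(n-1)d^{2t+2}$. All ratios that we study are unchanged
when $A$ is multiplied by a positive number or its indices are permuted.

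\begin{lem}\label{conv}
Let $A\in\DD_n$. For $j\ne i$ and $t\ge0$,
\[
\frac{\alpha_{ji}}{\alpha_{ii}}\le p^{(t)}_{ji}\le
\min\Big\{1,\ \frac{\alpha_{ji}}{\alpha_{ii}}+d^{2t+2}\Big\}.
\]
Hence $C_i\le C^{(t)}_i\le C_i+\varepsilon_t/\tau(A)$, and
$\Omega_t\to\Omega(A)$, $\Gamma_t\to\Gamma(A)$.
\end{lem}

\begin{proof}
Fix $i$. The equation $A(A^{-1}e_i)=e_i$ shows that
$x=(\alpha_{ji}/\alpha_{ii})_{j\ne i}$ satisfies $x=\Phi(x)$. Let
$Y=\{y:(I-B)y\ge b\}$. Since $B\ge0$ and $\|B\|_\infty\le d<1$, every $y\in Y$
satisfies $y\ge x\ge0$. If $y\in Y$, then $h(y)\le1$, and both $h(y)y$ and
$\Phi(y)$ lie in $Y$ and are at most $y$. As $e\in Y$, we get $x\le p^{(t)}\le e$.

Since $b_j\le d_j$, we have $h(e)=\max_j b_j/(1-d_j+b_j)\le d$, so
$\|h(e)e-x\|_\infty\le d$. Rescaling by $h$ does not increase the distance to $x$,
and each of the $2t+1$ applications of $\Phi$ multiplies it by at most $d$. This
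proves the first assertion. The others follow from
$\alpha_{ii}\le\rho(A^{-1})=1/\tau(A)$.
\end{proof}

We describe $A\in\SM_n$ by symmetric nonnegative \emph{weights} on
$\{1,\ldots,n+1\}$, namely $c_{ij}=-a_{ij}$ for distinct $i,j\in N$ and
$c_{i,n+1}=\sum_{j\in N}a_{ij}$. Every $x\in\mathbb R^n$ is extended by $x_{n+1}=0$.
Then
\begin{equation}\label{form}
(Ax)_i=\sum_{j\le n+1,\ j\ne i}c_{ij}(x_i-x_j),\qquad
x^TAx=\sum_{i<j\le n+1}c_{ij}(x_i-x_j)^2 .
\end{equation}
Conversely, nonnegative weights whose positive members form a connected graph on
$\{1,\ldots,n+1\}$ define a matrix in $\SM_n$. Every $A\in\SM_n$ is positive
definite with least eigenvalue $\tau(A)$. We write $x(S)=\sum_{i\in S}x_i$ and
$x[k]=x_1+\cdots+x_k$.

\begin{lem}\label{path}
Let $A\in\SM_n$, $\mu\ge0$ and $v=A^{-1}\mu$, and suppose $v_1\ge\cdots\ge v_n$.
Put $\delta_k=v_k-v_{k+1}$. Let $\gamma_k=\delta_k/\mu[k]$ if $\mu[k]>0$, and
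$\gamma_k=0$ otherwise. Then $\delta_k=\gamma_k\mu[k]$ for all $k\in N$, and
\begin{equation}\label{key}
\sum_{k=1}^n\gamma_kf[k]^2\le f^TA^{-1}f\le\frac{\|f\|_2^2}{\tau(A)}
\qquad(f\in\mathbb R^n).
\end{equation}
Suppose that $\mu>0$ and that both inequalities are equalities for some $f$. Then
\begin{enumerate}
\item[(a)] $f_k-f_{k+1}=\tau(A)\gamma_kf[k]$ for $k\in N$;
\item[(b)] if $i<j$ and $c_{ij}>0$, then $f[k]/\mu[k]$ takes the same value for all
$k$ with $i\le k<j$ and $\delta_k>0$.
\end{enumerate}
\end{lem}

\begin{proof}
All $\delta_k$ are nonnegative, because $v\ge0$. Adding the first $k$ equations of
$Av=\mu$ gives
\begin{equation}\label{cut}
\sum_{i\le k<j}c_{ij}(v_i-v_j)=\mu[k].
\end{equation}
For $z\in\mathbb R^n$ define $g_i=\sum_{k=i}^n\delta_kz_k$. By \eqref{form}, the
Cauchy--Schwarz inequality and \eqref{cut},
\begin{equation}\label{cs}
g^TAg=\sum_{i<j}c_{ij}\Big(\sum_{i\le k<j}\delta_kz_k\Big)^2
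\le\sum_{i<j}c_{ij}(v_i-v_j)\sum_{i\le k<j}\delta_kz_k^2
=\sum_{k=1}^n\delta_k\,\mu[k]\,z_k^2 .
\end{equation}
If $\mu[k]=0$, the choice $z=e_k$ gives $g^TAg\le0$, so $\delta_k=0$. Thus
$\delta_k=\gamma_k\mu[k]$ for every $k$.

Now take $z_k=f[k]/\mu[k]$, with $z_k=0$ if $\mu[k]=0$. Then $f^Tg$ and the right
side of \eqref{cs} both equal $\sum_k\gamma_kf[k]^2$. Therefore
\[
f^TA^{-1}f=2f^Tg-g^TAg+(g-A^{-1}f)^TA(g-A^{-1}f)\ge\sum_k\gamma_kf[k]^2 .
\]
The second inequality in \eqref{key} is the Rayleigh bound. Equality in both forces
$g=A^{-1}f=f/\tau(A)$, which gives (a). It also forces equality in \eqref{cs},
which gives (b).
\end{proof}

\begin{lem}\label{bilinear}
Let $A\in\SM_n$ and $\mu,\nu\ge0$. Let $F_0=0$, and let $F_1,\ldots,F_n$ be real
numbers with $\mu(S)\nu(S)\le F_{|S|}^2$ for all $S\subseteq N$. Then
\[
\tau(A)\,\nu^TA^{-1}\mu\le\sum_{k=1}^n(F_k-F_{k-1})^2 .
\]
\end{lem}

\begin{proof}
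The hypothesis is invariant under permutations, so we may assume that
$v=A^{-1}\mu$ is nonincreasing. By Lemma \ref{path},
\[
\nu^Tv=\sum_k\delta_k\,\nu[k]=\sum_k\gamma_k\,\mu[k]\,\nu[k]\le\sum_k\gamma_kF_k^2 .
\]
Now apply \eqref{key} with $f_k=F_k-F_{k-1}$.
\end{proof}

We next define the extremal matrices. For $1\le m\le n$ let
\begin{equation}\label{fdef}
f_k=\frac1{\sqrt m}\quad(k\le m),\qquad f_k=w_k\quad(m<k\le n),\qquad f_{n+1}=0 .
\end{equation}
Then $f_m>f_{m+1}>\cdots>f_{n+1}$, and
\begin{equation}\label{fprop}
f[k]^2=\frac{k\min\{k,m\}}m,\qquad\|f\|_2^2=K_{n,m}.
\end{equation}
For $m\le k\le n$ put $\kappa_k=\sqrt k/(f_k-f_{k+1})$. Let
$\TT_{n,m}\subseteq\SM_n$ consist of the matrices with weights
\[
c_{i,m+1}=\frac{\kappa_m}m\quad(i\le m),\qquad
c_{k,k+1}=\kappa_k\quad(m<k\le n),\qquad
c_{ij}\ge0\text{ arbitrary}\quad(i<j\le m),
\]
all other weights being zero. In particular, $\TT_{n,1}$ consists of one tridiagonal
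matrix, and $\TT_{n,2}$ is a one-parameter family.

\begin{lem}\label{ext}
If $A\in\TT_{n,m}$, then $\tau(A)=1$, and the $m$ largest column sums of $A^{-1}$
all equal $K_{n,m}$. Moreover,
\[
0\le1+\tfrac14\log(n/m)-K_{n,m}<0.007 .
\]
\end{lem}

\begin{proof}
By \eqref{form}, $(Af)_k=\sqrt m/m$ for $k\le m$ and $(Af)_k=\sqrt k-\sqrt{k-1}$ for
$k>m$. So $Af=f$ with $f>0$, whence $\tau(A)=1$. In the same way, the nonincreasing
vector $s_i=\sum_{k=\max\{i,m\}}^nk/\kappa_k$ satisfies $As=e$. It therefore lists
the column sums of $A^{-1}$, and summation by parts gives
\[
s_1=\cdots=s_m=\sum_{k=m}^n\sqrt k\,(f_k-f_{k+1})=1+\sum_{k=m+1}^nw_k^2 .
\]
Finally, for $k\ge2$ we have $w_k^2=\tanh x_k$, where
$x_k=\frac14\log\frac k{k-1}\le\frac1{4(k-1)}$. The last assertion follows from
$0\le x_k-\tanh x_k\le x_k^3/3$ and $\frac1{192}\sum_{j\ge1}j^{-3}<0.007$.
\end{proof}

\section{Main results}

We begin with symmetric matrices. The case $m=1$ of the first theorem concerns
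$\Omega(A)$, and the case $m=2$ will be needed for $\Gamma(A)$.

\begin{thm}\label{cols}
Let $A\in\SM_n$, and let $s_1\ge\cdots\ge s_n$ be the column sums of $A^{-1}$. For
$1\le m\le n$,
\[
\tau(A)\,\frac{s_1+\cdots+s_m}m\le K_{n,m}.
\]
Equality holds if and only if $A/\tau(A)\in\TT_{n,m}$ after a permutation of the
indices. In particular, $\tau(A)\le K_{n,1}\Omega(A)$.
\end{thm}

\begin{proof}
We may assume that $\tau(A)=1$ and $A^{-1}e=s$. Apply Lemma \ref{path} with $\mu=e$
and the vector $f$ of \eqref{fdef}. Then $\delta_k=k\gamma_k$, and \eqref{fprop}
gives
\[
\frac{s[m]}m=\sum_k\delta_k\frac{\min\{k,m\}}m=\sum_k\gamma_kf[k]^2
\le\|f\|_2^2=K_{n,m}.
\]

Suppose that equality holds. By Lemma \ref{path}(a), $\delta_k=0$ for $k<m$ and
$\delta_k=k/\kappa_k>0$ for $k\ge m$. The numbers $f[k]/k=k^{-1/2}$, $k\ge m$, are
distinct. So by Lemma \ref{path}(b), a weight $c_{ij}$ with $i<j$ can be positive
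only if $j\le m+1$ or $j=i+1$. For $i\le m$, the equation $(As)_i=1$ now reads
$c_{i,m+1}\delta_m=1$. For $k>m$, identity \eqref{cut} reads $c_{k,k+1}\delta_k=k$.
Hence $A\in\TT_{n,m}$. The converse is Lemma \ref{ext}.
\end{proof}

The Brauer root $\beta_{ij}(C)$ can exceed the mean of the $i$th and $j$th column
sums, so the next theorem does not follow from the case $m=2$ alone.

\begin{thm}\label{brauer}
Let $A\in\SM_n$. Then
\[
\tau(A)\le K_{n,2}\,\Gamma(A).
\]
For $n\ge3$, equality holds if and only if $A/\tau(A)\in\TT_{n,2}$ after a
permutation of the indices. If also $A\in\DD_n$, then
$\tau(A)\le(K_{n,2}+\varepsilon_t)\Gamma_t$ for $t=1,2,\ldots$.
\end{thm}

\begin{proof}
If $n=2$, then $\beta_{12}(C)=\rho(A^{-1})$. For $A\in\DD_2$ we also have $B=0$, so
$C^{(t)}=C$. Hence we may assume $n\ge3$, and we normalize $\tau(A)=1$. Let
$\varepsilon\ge0$ and $0\le X\le C+\varepsilon e$. Take any two indices, and label
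them $1,2$ so that $\alpha_{11}\ge\alpha_{22}$. We show that
$\beta:=\beta_{12}(X)\le K_{n,2}+\varepsilon$. Both inequalities then follow, by
taking $X=C$ or, with Lemma \ref{conv}, $X=C^{(t)}$.

(a) \emph{Reduction to a bilinear form.} The symmetric $2\times2$ matrix with
diagonal entries $\alpha_{11},\alpha_{22}$ and off-diagonal entry $\sqrt{X_1X_2}$ has
largest eigenvalue $\beta$. As $\alpha_{11}\ge\alpha_{22}$, there is a corresponding
eigenvector $(1,y)^T$ with $0\le y\le1$. Put $q=y^{2/3}$ and
\[
E=1+q^3-q-q^2=(1+q)(1-q)^2\ge0 .
\]
By the arithmetic--geometric mean inequality,
\[
(1+q^3)\beta=\alpha_{11}+q^3\alpha_{22}+2q^{3/2}\sqrt{X_1X_2}
\le\alpha_{11}+q^3\alpha_{22}+qX_1+q^2X_2 .
\]
The weights $q$ and $q^2$ are chosen so that the right side factors when $X=C$.
Indeed, let
\[
\mu=(1,q,0,\ldots,0)^T,\qquad\nu=(1,q^2,q,\ldots,q)^T .
\]
Since $\alpha_{12}=\alpha_{21}$, we have
$\nu^TA^{-1}\mu=\alpha_{11}+q^3\alpha_{22}+qC_1+q^2C_2$. Using $E\ge0$, we obtain
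\begin{equation}\label{lin}
(1+q^3)(\beta-\varepsilon)\le\nu^TA^{-1}\mu .
\end{equation}

(b) \emph{Choice of the $F_k$.} Let $F_0=0$, $F_1=1$ and
\[
F_k=\big[(1+q)\big(1+q^2+(k-2)q\big)\big]^{1/2}\qquad(2\le k\le n).
\]
If $|S|=1$, then $\mu(S)\nu(S)\le1$. Let $|S|=k\ge2$. If $S\supseteq\{1,2\}$, then
$\mu(S)\nu(S)=F_k^2$. Otherwise $\mu(S)\le1$ and
$\nu(S)\le1+(k-1)q\le(1+q)(1+(k-2)q)\le F_k^2$. So Lemma \ref{bilinear} applies.

(c) \emph{Estimate of the sum.} For $k\ge2$ we have $F_k^2\ge q(1+q)k$, and for
$k\ge3$ we have $F_k^2-F_{k-1}^2=q(1+q)$. Hence
\[
(F_k-F_{k-1})^2\le q(1+q)w_k^2=(1+q^3-E)w_k^2\qquad(k\ge3).
\]
For the term $k=2$, note that $F_2^2-(1+y)^2=q(1-\sqrt q)^2$ and $F_2+y\le3$. Thus
\[
(F_2-1)^2-q^3=(F_2-1-y)(F_2-1+y)=q(1-\sqrt q)^2\,\frac{F_2+y-1}{F_2+y+1}
\le\frac{q(1-\sqrt q)^2}2\le\frac E{16},
\]
where the last step uses $(1+q)(1+\sqrt q)^2\ge8q$. Adding these estimates to
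$(F_1-F_0)^2=1$, we get from Lemma \ref{bilinear}
\begin{equation}\label{final}
\nu^TA^{-1}\mu\le(1+q^3)K_{n,2}-\Big(K_{n,2}-1-\frac1{16}\Big)E .
\end{equation}
Since $K_{n,2}-1\ge w_3^2=5-2\sqrt6>\frac1{16}$, inequalities \eqref{lin} and
\eqref{final} give $\beta\le K_{n,2}+\varepsilon$.

(d) \emph{Equality.} Let $X=C$, $\varepsilon=0$ and $\beta=K_{n,2}$. Then $E=0$, so
$q=1$, $\mu=e_1+e_2$ and $\nu=e$. By \eqref{lin}, the first two column sums of
$A^{-1}$ have mean at least $K_{n,2}$. By Theorem \ref{cols}, $A\in\TT_{n,2}$ after a
permutation. Conversely, if $A\in\TT_{n,2}$, then both row sums of the matrix
defining $\beta_{12}(C)$ equal $K_{n,2}$, so $\beta_{12}(C)=K_{n,2}$.
\end{proof}

We can now prove \eqref{table}, together with the estimates for finite $t$.

\begin{thm}\label{main}
Let $A\in\DD_n$ and $t=1,2,\ldots$. Then
\[
\frac{\tau(A)}{\Omega_t}\le n,\qquad
\frac{\tau(A)}{\Gamma_t}\le1+\sqrt{(n-1)(n-2)}+(n-1)d^{2t+2}.
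\]
If $A$ is also symmetric, then
\[
\frac{\tau(A)}{\Omega_t}\le K_{n,1}+(n-1)d^{2t+2},\qquad
\frac{\tau(A)}{\Gamma_t}\le K_{n,2}+(n-1)d^{2t+2}.
\]
The suprema of the limits of these four ratios are the numbers in \eqref{table}.
\end{thm}

\begin{proof}
The symmetric estimates follow from Lemma \ref{conv} and Theorems \ref{cols} and
\ref{brauer}. If $T\in\TT_{n,1}$ or $T\in\TT_{n,2}$, then
$T+\theta I\in\DD_n\cap\SM_n$ for $\theta>0$. The functions $\tau$, $\Omega$ and
$\Gamma$ are continuous on $M_n$, so letting $\theta\to0$ gives the second row of
\eqref{table}.

Now let $A\in\DD_n$ be arbitrary, with $\tau(A)=1$. Since $\alpha_{ii}\le1$ and
$p^{(t)}_{ki}\le1$, we have $1/\Omega_t\le n$. For $n=2$ we have $\Gamma_t=\tau(A)$,
as in the previous proof, so let $l=n-2\ge1$. Fix $i\ne j$, and put
\[
x=1-\alpha_{ii},\quad y=1-\alpha_{jj},\quad
\xi=p^{(t)}_{ji}\alpha_{ii},\quad\zeta=p^{(t)}_{ij}\alpha_{jj}.
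\]
These numbers lie in $[0,1]$. The principal submatrix of $A^{-1}$ on $\{i,j\}$ has
spectral radius at most $1$, so $\alpha_{ij}\alpha_{ji}\le xy$. By Lemma \ref{conv},
\[
\xi\zeta=\alpha_{ij}\alpha_{ji}+\xi(\zeta-\alpha_{ij})+\alpha_{ij}(\xi-\alpha_{ji})
\le xy+2d^{2t+2}.
\]
Let $\sigma=\sqrt{l(l+1)}+\varepsilon_t$. Then $\sigma^2\ge l(l+1)+2\varepsilon_t$
and $\sigma(x+y)\ge lxy$. Using $\xi+\zeta\le1+\xi\zeta$, we obtain
\begin{align*}
C^{(t)}_iC^{(t)}_j&\le(l+\xi)(l+\zeta)\le l(l+1)+(l+1)\xi\zeta\\
&\le l(l+1)+2\varepsilon_t+(l+1)xy\le(\sigma+x)(\sigma+y).
\end{align*}
The last expression is $(1+\sigma-\alpha_{ii})(1+\sigma-\alpha_{jj})$. Hence
$\beta_{ij}(C^{(t)})\le1+\sigma$, as required.

For sharpness, let $A$ be lower bidiagonal, with diagonal entries $1$ and
subdiagonal entries $-\theta$, where $0<\theta<1$. Then $A\in\DD_n$ and
$\tau(A)=\alpha_{11}=\alpha_{22}=1$. As $\theta\to1$, we have $C_1\to n-1$ and
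$C_2\to n-2$. This gives the first row of \eqref{table}.
\end{proof}

\begin{rmk}
Zhao and Sang also replace $\alpha_{ii}$ by its upper bound
$\phi^{(t)}_i=(a_{ii}-\sum_{j\ne i}|a_{ij}|p^{(t)}_{ji})^{-1}$, which needs no
inversion. By Lemma \ref{conv}, $\phi^{(t)}_i\to\alpha_{ii}$. Making this replacement
throughout \eqref{seq} gives lower bounds for $\tau(A)$, by monotonicity of the
Perron root, with the same limits as before. So \eqref{table} applies to them too.
One of them is the sequence $\widetilde\Omega_t$ of \cite[Theorem 6]{ZS}.
\end{rmk}

The bound $\Omega(A)$ uses only the largest column sum of $A^{-1}$. For $A\in\SM_n$,
the next theorem describes exactly what all the column sums together say about
$\tau(A)$.

\begin{thm}\label{range}
Let $s_1\ge\cdots\ge s_n>s_{n+1}=0$ and $\gamma_k=(s_k-s_{k+1})/k$. Let $G$ be the
$n\times n$ matrix with entries $G_{ij}=\sum_{k=\max\{i,j\}}^n\gamma_k$. Then
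\[
\{\tau(A):A\in\SM_n,\ A^{-1}e=s\}=\Big[\frac1{s_1},\ \frac1{\rho(G)}\Big].
\]
\end{thm}

\begin{proof}
The lower bound is \eqref{limits}, and $\operatorname{diag}(1/s_1,\ldots,1/s_n)$
attains it. Since $f^TGf=\sum_k\gamma_kf[k]^2$, the upper bound is Lemma \ref{path}
with $\mu=e$.

To attain it, split $N$ into the consecutive maximal intervals $I_1,\ldots,I_l$ on
which $s$ is constant, and put $I_{l+1}=\{n+1\}$. For $a\le l$ and $k=\max I_a$, give
each pair in $I_a\times I_{a+1}$ the weight $1/(\gamma_k|I_a||I_{a+1}|)$. With all
other weights zero, this defines $A\in\SM_n$. For any $f$, the vector $Gf$ is
constant on each interval and drops by $\gamma_kf[k]$ from $I_a$ to $I_{a+1}$. By
\eqref{form}, $(AGf)_i=f(I_a)/|I_a|$ for $i\in I_a$. So $AGf=f$ whenever $f$ is
constant on each interval. Taking $f=e$ gives $As=e$. Taking the Perron vector of the
positive matrix $G$, which lies in the range of $G$, gives $\tau(A)=1/\rho(G)$.

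Finally, $\{A\in\SM_n:As=e\}$ is convex and $\tau$ is continuous, so all
intermediate values occur.
\end{proof}

The case $m=1$ of Theorem \ref{cols} does not need the sign pattern of an
$M$-matrix.

\begin{thm}\label{herm}
Let $H\in\mathbb C^{n\times n}$ be Hermitian positive definite, with
$H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ for all $i\in N$. Then
\[
\|H^{-1}\|_\infty\le\sum_{k=1}^n\big(\sqrt k-\sqrt{k-1}\big)^2\ \|H^{-1}\|_2 ,
\]
and the constant is best possible.
\end{thm}

\begin{proof}
As $\|H^{-1}\|_\infty=\|H^{-1}\|_1$, it suffices to bound $\|x\|_1$ for
$x=H^{-1}e_i$. Since $x_i>0$, there is a diagonal unitary matrix $U$ with $U_{ii}=1$
and $y:=U^*x\ge0$. Then $U^*HUy=e_i$. Restrict all indices to the support of $y$,
and let $P$ be the entrywise real part of the corresponding principal submatrix of
$U^*HU$. The matrix $P$ is real symmetric and diagonally dominant, $Py=e_i$, and
$\lambda_{\min}(P)\ge\lambda_{\min}(H)$.

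For every $j<k$ with $P_{jk}>0$, add to $P$ the positive semidefinite matrix
\[
P_{jk}\,y_jy_k\Big(\frac{e_j}{y_j}-\frac{e_k}{y_k}\Big)
\Big(\frac{e_j}{y_j}-\frac{e_k}{y_k}\Big)^T .
\]
It annihilates $y$, cancels the entries $P_{jk}$ and $P_{kj}$, and increases two
diagonal entries. The result is a symmetric diagonally dominant $M$-matrix $A$ of
order at most $n$, with $Ay=e_i$ and $\tau(A)\ge\lambda_{\min}(H)$.
Theorem \ref{cols} is trivial for order one, and $K_{n,1}$ increases with $n$. Hence
$\|x\|_1=\|y\|_1\le K_{n,1}/\lambda_{\min}(H)$. Equality in the theorem holds for the
matrix in $\TT_{n,1}$.
\end{proof}

\section{Numerical examples}

Table \ref{values} compares the best constants with the standard estimate
\eqref{folk}. The examples below illustrate the case of equality and the role of each
hypothesis.

\begin{table}[ht]
\centering
\caption{Worst-case ratios in the limit, rounded to three decimals}\label{values}
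\medskip
\begin{tabular}{rrccc}
\hline
$n$&$\tau/\Gamma$ on $\DD_n$&$1+\frac12\log n$&$\tau/\Omega$ on $\SM_n$&
$\tau/\Gamma$ on $\SM_n$\\\hline
$3$&2.414&1.549&1.273&1.101\\
$10$&9.485&2.151&1.573&1.402\\
$10^3$&999.500&4.454&2.725&2.553\\
$10^6$&999999.500&7.908&4.452&4.280\\\hline
\end{tabular}
\end{table}

\begin{example}
A multiple of a matrix in $\TT_{3,2}$ is
\[
A=\begin{bmatrix}1&0&-1\\0&1&-1\\-1&-1&5\end{bmatrix},\qquad\text{with}\qquad
A^{-1}=\frac13\begin{bmatrix}4&1&1\\1&4&1\\1&1&1\end{bmatrix}.
\]
Here $\tau(A)=3-\sqrt6$ and $\Gamma(A)=\frac12$, so
$\tau(A)/\Gamma(A)=6-2\sqrt6=K_{3,2}$.
\end{example}

\begin{example}
Let $n\ge4$ be even and $0<\theta<1$. Let $A$ be the direct sum of $n/2$ copies of
$\left[\begin{smallmatrix}1&-\theta\\-\theta&1\end{smallmatrix}\right]$. Then
$d=\theta$ and $\Omega(A)=\Gamma(A)=\tau(A)=1-\theta$. For $i=1$ we have
$h(e)=\theta$, and every later rescaling factor is $1$. Hence $p^{(t)}_{21}=\theta$
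and $p^{(t)}_{k1}=\theta^{2t+2}$ for $k\ge3$, which gives
\[
\frac{\tau(A)}{\Omega_t}=\frac{\tau(A)}{\Gamma_t}=1+\frac{(n-2)d^{2t+2}}{1+d}.
\]
For fixed $t$ this tends to $n/2$ as $d\to1$. So the term depending on $d$ cannot be
dropped from the symmetric estimates in Theorem \ref{main}. No number of steps
depending only on $n$ guarantees a logarithmic ratio.
\end{example}

\begin{example}
Symmetry without diagonal dominance does not give a logarithmic ratio. Let $n\ge3$,
let $f$ be the positive unit vector with $f_1=f_2=\frac12$ and $f_3=\cdots=f_n$, and
let $A=I+\theta(I-ff^T)$ with $\theta>0$. This is a symmetric $M$-matrix with
$\tau(A)=1$. As $\theta\to\infty$, we have $A^{-1}\to ff^T$, and so
$\beta_{12}(C)\to\frac12\big(1+\sqrt{(n-2)/2}\big)$.
\end{example}

\begin{example}
Requiring equal diagonal entries, one of the hypotheses of \cite[Theorem 8]{ZS},
hardly changes the constant for $\Gamma$ in even order. Let $n=2k\ge4$ and
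$T\in\TT_{k,1}$. Choose a diagonal matrix $D\ge0$ such that $T+D$ has constant
diagonal, and put
\[
A=\begin{bmatrix}T+D&-D\\-D&T+D\end{bmatrix}\in\SM_n .
\]
On vectors of the form $(x,x)$, the matrix $A$ acts as $T$. So $\tau(A)=1$, and each
column sum of $T^{-1}$ occurs twice in $A^{-1}$. By Lemma \ref{ext},
$\tau(A)/\Gamma(A)=K_{k,1}>K_{n,2}-0.007$.
\end{example}

\section{Further work}

The sequence $\widetilde\Gamma_t$ of \cite[Theorem 5]{ZS} contains an additional
estimate of $|\alpha_{ii}-\alpha_{jj}|$, which need not become exact as
$t\to\infty$. We have not determined the worst-case ratio for its limit. It would also
be useful to know the best constants in \eqref{table} when $d$ is prescribed as well
as $n$, since the matrices that we use to approach them have $d\to1$.

\begin{thebibliography}{99}
\bibitem{BP} A. Berman, R. J. Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences}, SIAM, Philadelphia, 1994.
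\bibitem{Shi} P. N. Shivakumar, J. J. Williams, Q. Ye, C. A. Marinov, On two-sided
bounds related to weakly diagonally dominant $M$-matrices with application to digital
circuit dynamics, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996).
\bibitem{TH} G.-X. Tian, T.-Z. Huang, Inequalities for the minimum eigenvalue of
$M$-matrices, \emph{Electron. J. Linear Algebra} 20 (2010).
\bibitem{LLZ} C. Li, Y. Li, R. Zhao, New inequalities for the minimum eigenvalue of
$M$-matrices, \emph{Linear Multilinear Algebra} 61 (2013).
\bibitem{WS} F. Wang, D. Sun, Some new inequalities for the minimum eigenvalue of
$M$-matrices, \emph{J. Inequal. Appl.} (2015).
\bibitem{ZS16} J. Zhao, C. Sang, Several new inequalities for the minimum eigenvalue
of $M$-matrices, \emph{J. Inequal. Appl.} (2016).
\bibitem{ZS} J. Zhao, C. Sang, Lower bounds of the minimum eigenvalue for
$M$-matrices, arXiv:1704.05218.
\bibitem{KM} J. Kelner, P. Maymounkov, Electric routing and concurrent flow cutting,
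arXiv:0909.2859.
\bibitem{LN} G. Lawler, H. Narayanan, Mixing times and $\ell_p$ bounds for oblivious
routing, \emph{Proc. ANALCO} (2009).
\bibitem{Mug} D. Mugnolo, Pointwise eigenvector estimates by landscape functions:
some variations on the Filoche--Mayboroda--van den Berg bound, arXiv:2301.06126.
\bibitem{Vogt} H. Vogt, $L_\infty$-estimates for the torsion function and
$L_\infty$-growth of semigroups satisfying Gaussian bounds, \emph{Potential Anal.}
51 (2019).
\bibitem{LMS} R. Lyons, B. Morris, O. Schramm, Ends in uniform spanning forests,
\emph{Electron. J. Probab.} 13 (2008).
\bibitem{MWW} G. L. Miller, N. J. Walkington, A. L. Wang, Hardy--Muckenhoupt bounds
for Laplacian eigenvalues, arXiv:1812.02841.
\end{thebibliography}

\end{document}
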